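# Pairwise Overlaps of Maximal Cliques Suffice for Exact Message Passing and Clique Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing through maximal cliques counts a neighbor once for every clique it shares with the receiver. Correcting this by inclusion–exclusion appears to require exponentially many intersections. We prove that, in every graph, all but the pairwise intersections cancel. A graph with $m$ maximal cliques therefore has a canonical integer-weighted *overlap complex* with at most $m(m+1)/2$ cells. Node–cell–node color refinement on it is exactly as expressive as on the set of all cliques. In particular it refines 1-WL, which refinement on maximal cliques alone does not. If each node lies in at most $r$ maximal cliques, exact sum aggregation takes $O(r^2)$ messages per node, whatever the degrees. For linear node–clique–node layers this is optimal up to a factor $O(\log r)$. The same theorem counts the cliques of every size in time polynomial in $m$ and the number of nodes.

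## 1 Introduction

Graph neural networks (GNNs) aggregate features along edges, and their distinguishing power is bounded by the 1-dimensional Weisfeiler–Leman test (1-WL) [2, 3]. Topological models go further by treating cliques as cells [4, 5]. This is expensive, since one clique on $s$ nodes already contains $2^s-1$ cells.

Vialle, Einizade, Malliaros and Giraldo [1] propose to keep only the maximal cliques. Their sCWN model sends messages from nodes to maximal cliques and back. Its cost is the total size $L$ of these cliques, which can be far below the number of edges. They conjecture that the associated test, sCWL, is at least as expressive as 1-WL. They prove this guarantee only for a second test, fCWL, which also visits every edge.

The difficulty comes from overlaps. Two nodes that share several maximal cliques exchange several messages. If a node lies in $r$ maximal cliques, the inclusion–exclusion formula that removes the repetitions has $2^r-1$ terms. For general set systems, all these terms can be necessary.

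This leaves two questions: (*i*) *can the complex of all cliques be compressed, with no loss of expressivity, to a size polynomial in the number of maximal cliques*, and (*ii*) *what does exact message passing cost if it may not visit the edges*?

For the first question, we collect the terms of the inclusion–exclusion formula. We show that a set keeps a nonzero coefficient only if it is the intersection of **two** maximal cliques. These sets form the overlap complex, which gives a lossless compression for node–cell–node message passing.

For the second question, the overlap complex gives a cost of $O(r^2)$ per node. We construct graphs on which no linear node–clique–node layer improves on this by more than a logarithmic factor.

Our contributions, for a graph with $n$ nodes and $m$ maximal cliques, are as follows.

- We prove that inclusion–exclusion over the maximal cliques is supported on pairwise intersections (Theorem 1).
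- We show that weighted refinement on the overlap complex agrees, round by round, with node–clique–node refinement on all cliques (Theorem 2). The conjecture of [1] fails on eight nodes, but it holds once the weighted overlaps are added.
- We compute neighbor sums exactly at cost $O(L\min\{r,n^{1/3}\})$ per layer, after preprocessing (Theorem 3). Linear node–clique–node layers can require $\Omega(Lr/\log r)$ (Theorem 6).
- In time polynomial in $n$ and $m$, we count and uniformly sample the cliques of every size (Theorem 5). With polynomially many arithmetic operations, we also evaluate polynomial simplicial networks of fixed depth, width and degree on the entire clique complex (Theorem 4).

## 2 Related Work

Simplicial and cellular WL tests were introduced by Bodnar et al. [4, 5]. On maximal clique complexes, the test of [1] is color refinement on the node–clique incidence graph. Exact aggregation can also be accelerated by sharing partial sums [6, 7], or on graph classes of linear neighborhood complexity [8]. Those results are not stated in terms of maximal cliques.

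Short inclusion–exclusion formulas have been obtained by topological methods [9, 10]. For general set systems, Goaoc et al. [11] give formulas of size quasi-polynomial in the number of sets and Venn regions. Our weights are the usual Möbius coefficients, known as counting numbers in the cluster variation method [12]. There, the regions are obtained by closing the clusters under all intersections.

The closest earlier result is due to Larrión, Pizaña and Villarroel-Flores [13]. They show that the clique complex is contractible if some maximal clique meets all the others. The graph case of our Lemma 1 follows from their theorem, and it is an analogue of Crapo's complementation theorem [14]. We give a direct proof, extend it to hypergraphs, and apply it to the link of every clique. The identity behind our algorithm is a form of Weisner's theorem [15].

Maximal cliques can be listed in polynomial time per clique [16], but such a list does not obviously help to count all cliques. For a general simplicial complex given by its facets, even the Euler characteristic is #P-hard [17]. Pivoting counts cliques with a time bound exponential in the degeneracy [18]. Decision trees for functions with small CNF and DNF [19] give a bound quasi-polynomial in $n$ and $m$. To our knowledge, Theorem 5 is the first polynomial bound for arbitrary graphs.

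## 3 Preliminaries

**Notation.** $G=(\mathcal V,\mathcal E)$ is a finite simple graph with $n\ge1$ nodes and adjacency matrix $\mathbf A$. The open and closed neighborhoods of $v$ are $\mathcal N(v)$ and $\mathcal N[v]$. The empty set and singletons count as cliques. Logarithms are in base 2.

The set of maximal cliques is $\mathcal X$, and $m=|\mathcal X|$. Node $v$ lies in $r_v$ maximal cliques. We put
$$r=\max_v r_v,\qquad L=\sum_{K\in\mathcal X}|K|=\sum_v r_v .$$

**Definition 1 (Weighted sCWL test).** Let $\mathcal L$ be a family of nonempty cliques, called cells, with integer weights $w$. Nodes start with arbitrary given colors $c^0_v$. In round $t$, the *type* of a cell $Q$ is the multiset $\{\!\{c_u^t:u\in Q\}\!\}$, and
$$c_v^{t+1}=\mathrm{HASH}\Big(c_v^t,\ \ M\mapsto\!\!\sum_{Q\ni v,\ Q\text{ of type }M}\!\! w(Q)\Big),$$
where HASH is injective. Two graphs are distinguished if their node color histograms differ in some round.

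With $w\equiv1$ this is sCWL [1], with a boundary step and a co-boundary step merged into one round. We call it the *maximal-clique test* when $\mathcal L=\mathcal X$, and the *all-clique test* when $\mathcal L$ contains every nonempty clique. If cells carry initial labels, the label is part of the type. The fCWL test also gives each node the multiset of its neighbors' colors.

**Definition 2 (Linear clique layer).** A linear clique layer is a map
$$\mathbf x\mapsto \mathbf D\mathbf x+\sum_i\mathbf a_i\,(\mathbf b_i^\top\mathbf x),$$
where $\mathbf D$ is diagonal and the real vectors $\mathbf a_i,\mathbf b_i$ are supported on a clique $Q_i$. Cliques may repeat. The *size* of the layer is $\sum_i|Q_i|$. The layer is *exact* if it equals $\mathbf x\mapsto\mathbf A\mathbf x$.

A layer of size $S$ takes $O(n+S)$ operations per feature channel. Proofs are collected in Appendix A.

## 4 Scaling Clique Models with Pairwise Overlaps

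### 4.1 Overlap Complex and Expressivity Theory

We first note that maximal cliques alone are not enough.

**Proposition 1.** There are two connected graphs on eight nodes that have different numbers of edges and are not distinguished by the maximal-clique test.

**Definition 3 (Overlap complex).** For $Q\subseteq\mathcal V$, let
$$w(Q)=\sum_{\sigma\supseteq Q,\ \sigma\text{ a clique}}(-1)^{|\sigma\setminus Q|}.$$
The overlap complex consists of the nonempty sets $Q$ with $w(Q)\neq0$, weighted by $w$.

This lifting involves no choices, so it commutes with isomorphisms. Every cell is a clique, and every maximal clique is a cell of weight 1.

**Theorem 1 (Pairwise inclusion–exclusion).** The following hold in every graph.

1. The function $w$ is the unique function on subsets of $\mathcal V$ such that, for all $\sigma\subseteq\mathcal V$,
$$\sum_{Q\supseteq\sigma}w(Q)=\begin{cases}1&\text{if }\sigma\text{ is a clique},\\0&\text{otherwise.}\end{cases}\tag{1}$$
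2. If $w(Q)\ne0$, then for every maximal clique $K\supseteq Q$ there is a maximal clique $K'$ with $K\cap K'=Q$. Hence $w$ is nonzero on at most $\binom{m+1}2$ sets, and at most $\binom{r_v+1}2$ of them contain $v$.
3. If $Q$ lies in exactly $t\geq1$ maximal cliques, then $|w(Q)|\le t^{1+\log t}$.

**Remark 1.** The order $m^2$ is attained. Take the $a\times a$ rook's graph, $a\ge2$, and replace each node by two adjacent twins. There are $m=2a$ maximal cliques, and each of the $m^2/4$ twin pairs has weight $-1$.

We call the weighted sCWL test on the overlap complex the *overlap test*.

**Theorem 2 (Lossless compression).** For any initial colors and any round, two nodes, in the same graph or in different graphs, have equal colors in the overlap test if and only if they have equal colors in the all-clique test. Both tests refine 1-WL round by round.

The weights can also be supplied as input features, with no change to the architecture of [1].

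**Corollary 1.** Label each cell of the overlap complex by its weight and by whether it is a maximal clique. Unweighted sCWL on this labeled complex is at least as expressive as 1-WL, the all-clique test, and fCWL on the maximal clique complex.

### 4.2 Neural Network Models

Identity (1) turns sums over edges, or over all cliques, into sums over the cells of the overlap complex.

**Theorem 3 (Exact aggregation).**

1. For all node features $\mathbf x$ and all nodes $v$,
$$\sum_{u\in\mathcal N[v]}x_u=\sum_{Q\ni v}w(Q)\sum_{u\in Q}x_u,\tag{2}$$
$$\sum_{\sigma\ni v\text{ a clique}}\ \prod_{u\in\sigma\setminus\{v\}}x_u=\sum_{Q\ni v}w(Q)\prod_{u\in Q\setminus\{v\}}(1+x_u).\tag{3}$$
Given the overlap complex, both can be evaluated at all nodes with $O(\sum_v r_v^2)$ arithmetic operations.
2. Every graph has an exact linear clique layer of size $O(L\min\{r,n^{1/3}\})$, and hence of size $O(L^{4/3})$.

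For comparison, fCWN [1] costs $O(|\mathcal E|+L)$ per layer, and $|\mathcal E|$ can be of order $L^2$.

We next allow messages between cliques of consecutive sizes, in all dimensions.

**Definition 4 (Polynomial simplicial network).** Every clique $\sigma$ starts with $\mathbf f^0(\sigma)=\sum_{u\in\sigma}\mathbf x_u\in\mathbb Q^d$. For $0\le t<T$,
$$\mathbf f^{t+1}(\sigma)=\Phi_{t,|\sigma|}\Big(\mathbf f^t(\sigma),\ \sum_{u\in\sigma}\mathbf f^t(\sigma\setminus\{u\}),\ \sum_{u:\,\sigma\subseteq\mathcal N(u)}\mathbf f^t(\sigma\cup\{u\})\Big).$$
The $\Phi_{t,j}$ are polynomial maps of degree at most $p$, with $\Phi_{t,0}=0$. For each $j$, the network outputs the sum of $\mathbf f^T$ over all cliques of size $j$.

**Theorem 4.** For fixed $T$, $d$ and $p$, the output of a polynomial simplicial network can be computed exactly with a number of arithmetic operations polynomial in $n$ and $m$.

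**Remark 2.** Some restriction on the activation is needed. For integer features and an integer $B$, the function $\mathrm{ReLU}(B+1-f^0)-\mathrm{ReLU}(B-f^0)$ is the indicator of $f^0\le B$. Summing it over the cliques of a complete graph counts knapsack solutions, which is #P-hard although $m=1$.

### 4.3 CliqueSieve

Definition 3 is a sum of exponential length. Theorem 1 lets us replace it by a pass over the pairwise intersections.

> **Algorithm 1: CliqueSieve.** *Input:* the list $\mathcal X$.
>
> 1. List the distinct nonempty sets $Q=K\cap K'$ with $K,K'\in\mathcal X$, allowing $K=K'$. For each, fix a maximal clique $h(Q)\supseteq Q$.
> 2. Start a table $Z[K,S]$ whose entries are 0 by default.
> 3. For each listed $Q$, in order of decreasing size:
>    - set $w(Q)\leftarrow\mathbb 1[Q=h(Q)]-Z[h(Q),Q]$;
>    - for each $K\in\mathcal X$ that meets $Q$, add $w(Q)$ to $Z[K,Q\cap K]$.
> 4. Set $w(\emptyset)\leftarrow1-\sum_{Q\neq\emptyset}w(Q)$.

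**Proposition 2.** CliqueSieve computes $w$ with $O(\sum_v r_v^3)$ arithmetic and dictionary operations.

Suppose that $r=n^{o(1)}$ and $\mathcal X$ is given. Then preprocessing and each exact layer take $n^{1+o(1)}$ operations, even if the graph has $\Theta(n^2)$ edges.

**Theorem 5 (Counting).**

1. Given only $G$, the number of cliques of every size and the Euler characteristic of the clique complex can be computed with $O(nm^3+n^3m)$ operations on integers of polynomial length. A uniformly random clique of any size that occurs can be sampled in expected time polynomial in $n$ and $m$.
2. Fix $k\geq 1$. Given the $m$ facets of a simplicial complex on $n$ vertices whose minimal non-faces have size at most $k$, its faces of every size can be counted in time polynomial in $n$ and $m$.

In other words, the independent sets of a hypergraph with edges of bounded size can be counted in polynomial time from the list of its maximal independent sets.

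## 5 Lower Bounds and Discussion

### 5.1 Cost per Node

One might hope that other cliques, or real weights on the individual incidences, would bring exact aggregation down to the cost $O(L)$ of sCWN. They cannot.

**Theorem 6.** There is a constant $c>0$ such that, for every sufficiently large even $r$, some graph has $r_v=r$ at every node and admits no exact linear clique layer of size less than
$$c\,\frac{nr^2}{\log r}=c\,\frac{Lr}{\log r}.$$

**Remark 3.** The bound also holds for a differentiable node–clique–node layer that computes $\mathbf A\mathbf x$ on an open set, provided a cell with $d$ channels is counted $d$ times. The Jacobian of such a layer is an exact linear clique layer.

### 5.2 Incomplete Lists

CliqueWalk [1] returns only some of the maximal cliques. Our algorithms do not extend to arbitrary sublists.

**Proposition 3.**

1. Given all but one of the maximal cliques of a graph, it is #P-hard to count the cliques contained in at least one listed clique.
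2. Assume the strong exponential time hypothesis, and fix $\varepsilon>0$. No algorithm computes all degrees in time $O(n^{2-\varepsilon})$ from a list of $O(\log^2n)$ maximal cliques that covers all edges.

### 5.3 Limitations

Our bounds are useful only when $m$ or $r$ is moderate, and both can be exponential in $n$. Theorem 2 concerns node–cell–node refinement. It does not claim to match the simplicial WL test of [4]. The exponent in Theorem 4 depends on $T$ and $p$.

The graphs of Theorem 6 have $2^{\Theta(r^2)}$ nodes. They settle the dependence on $r$ up to a logarithm, but leave open whether size $L^{1+o(1)}$ is always possible. We report no experiments.

## 6 Conclusion

Inclusion–exclusion over the maximal cliques of a graph needs only their pairwise intersections. This gives a lifting with quadratically many cells that retains everything node–clique–node refinement can extract from all cliques. It also gives exact aggregation at a cost independent of the degrees, and clique counting in time polynomial in the numbers of nodes and maximal cliques. Whether the Betti numbers of the clique complex can be computed within such a bound is a natural next question.

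## Appendix A: Proofs

### A.1 Proof of Proposition 1

Replace the nodes of a 4-cycle by cliques $B_1,\dots,B_4$, and join consecutive blocks completely. Use block sizes $(2,2,2,2)$ for one graph and $(1,3,1,3)$ for the other.

In both graphs, the maximal cliques are the four sets $B_i\cup B_{i+1}$. Each has four nodes, and each node lies in two of them. Starting from a constant coloring, all sixteen nodes therefore share one color in every round. The first graph has 20 edges and the second has 18. ∎

### A.2 Proof of Theorem 1

A simplicial complex $\Delta$ is a family of subsets of a finite ground set that contains $\emptyset$ and is closed under taking subsets. Its members are *faces*, and its maximal members are *facets*. Put
$$e(\Delta)=\sum_{\sigma\in\Delta}(-1)^{|\sigma|}.$$

**Lemma 1.** Suppose that the minimal non-faces of $\Delta$ have size at most $k$, where $k\ge1$, and that $e(\Delta)\ne0$. Then for every face $K$ there are facets $K_2,\dots,K_k$ with $K\cap K_2\cap\dots\cap K_k=\emptyset$.

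*Proof.* We use induction on $k$.

*Base case.* If $k=1$, then $\Delta$ consists of all subsets of one set. Since $e(\Delta)\ne0$, this set is empty, and so is $K$.

*Inductive step.* Let $k\ge2$. For a face $\tau$ disjoint from $K$, define a complex on the ground set $K$ by
$$\Delta_\tau=\{\alpha\subseteq K:\alpha\cup\tau\in\Delta\}.$$
Grouping faces by their part outside $K$ gives $e(\Delta)=\sum_\tau(-1)^{|\tau|}e(\Delta_\tau)$. Fix a $\tau$ with $e(\Delta_\tau)\ne0$.

Let $\alpha$ be a minimal non-face of $\Delta_\tau$. Then $\alpha\cup\tau$ contains a non-face $\nu$ of $\Delta$ with $|\nu|\le k$. The set $\nu\cap K\subseteq\alpha$ is a non-face of $\Delta_\tau$, so it equals $\alpha$. Since $K$ is a face, $\nu\not\subseteq K$. Hence $|\alpha|\le k-1$.

Choose any facet $\alpha_2$ of $\Delta_\tau$. The induction hypothesis gives facets $\alpha_3,\dots,\alpha_k$ of $\Delta_\tau$ with $\alpha_2\cap\dots\cap\alpha_k=\emptyset$.

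Extend each $\alpha_i\cup\tau$ to a facet $K_i$ of $\Delta$. The set $K_i\cap K$ is a face of $\Delta_\tau$ containing $\alpha_i$, so it equals $\alpha_i$. Therefore $K\cap K_2\cap\dots\cap K_k=\emptyset$. ∎

**Lemma 2.** Let the minimal non-faces of $\Delta$ have size at most $k$, and put
$$w_\Delta(Q)=\sum_{Q\subseteq\sigma\in\Delta}(-1)^{|\sigma\setminus Q|}.$$
Then $w_\Delta$ is the unique function with $\sum_{Q\supseteq\sigma}w_\Delta(Q)=\mathbb 1[\sigma\in\Delta]$ for all $\sigma$. If $w_\Delta(Q)\ne0$, then for every facet $K\supseteq Q$ there are facets $K_2,\dots,K_k$ with $K\cap K_2\cap\dots\cap K_k=Q$.

*Proof.* The first statement is Möbius inversion on the lattice of subsets.

If $w_\Delta(Q)\ne0$, then $Q$ is a face. Consider its link
$$\Lambda=\{\sigma\setminus Q:Q\subseteq\sigma\in\Delta\},$$
whose ground set is the complement of $Q$. We have $e(\Lambda)=w_\Delta(Q)$. The facets of $\Lambda$ are the sets $K'\setminus Q$ for facets $K'\supseteq Q$ of $\Delta$.

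Every non-face of $\Lambda$ contains $\nu\setminus Q$ for some minimal non-face $\nu$ of $\Delta$, and $\nu\setminus Q$ is itself a non-face of $\Lambda$. So the minimal non-faces of $\Lambda$ have size at most $k$. Apply Lemma 1 to $\Lambda$ and its face $K\setminus Q$. ∎

**Parts 1 and 2.** The minimal non-faces of a clique complex are the non-edges. Both parts are therefore Lemma 2 with $k=2$. The counts follow because a cell containing $v$ is the intersection of two, possibly equal, maximal cliques containing $v$.

For part 3 and for the algorithm, we need one more identity.

**Lemma 3.** For every maximal clique $K$ and every $S\subseteq K$,
$$\sum_{Q:\,Q\cap K=S}w(Q)=\mathbb 1[S=K].$$

*Proof.* Fix $\sigma\subseteq K$ and sum each side over all $S$ with $\sigma\subseteq S\subseteq K$. The left side gives 1 by (1), and the right side gives 1. By Möbius inversion, these sums determine each side. ∎

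**Part 3.** We use induction on $t$, over all graphs and all $Q$. Let $G'$ be the graph induced on the common neighbors of $Q$. It has $t$ maximal cliques, where a graph with no nodes has the single maximal clique $\emptyset$. Its weight function $w'$ satisfies $w'(\emptyset)=w(Q)$.

If $t=1$, then $G'$ is complete and $w'(\emptyset)\in\{0,1\}$.

Let $t\ge2$. Call a node of $G'$ *heavy* if it lies in more than $t/2$ maximal cliques of $G'$. Any two heavy nodes share a clique, so some nonempty maximal clique $K$ contains all of them. Lemma 3 with $S=\emptyset$ gives
$$w'(\emptyset)=-\sum_{Q'\neq\emptyset,\ Q'\cap K=\emptyset}w'(Q').$$
By part 2, at most $t^2$ terms are nonzero. Each such $Q'$ contains a node that is not heavy, so it lies in at most $t/2$ maximal cliques. The induction hypothesis gives
$$|w'(\emptyset)|\le t^2\,(t/2)^{\log t}=t^{1+\log t}.\qquad∎$$

### A.3 Proof of Theorem 2 and Corollary 1

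Let $c$ be a node coloring. Take one indeterminate $z_a$ for each color $a$, and define
$$P_v(\mathbf z)=\sum_{\sigma\ni v\text{ a clique}}\ \prod_{u\in\sigma\setminus\{v\}}z_{c_u},\qquad R_v(\mathbf z)=\sum_{Q\ni v}w(Q)\prod_{u\in Q\setminus\{v\}}z_{c_u}.$$
By (1),
$$P_v(\mathbf z)=\sum_{Q\ni v}w(Q)\sum_{\sigma:\,v\in\sigma\subseteq Q}\ \prod_{u\in\sigma\setminus\{v\}}z_{c_u}=R_v(\mathbf 1+\mathbf z).\tag{4}$$

Suppose that the two tests induce the same partition of the nodes in round $t$, and let $c$ name its classes. Let $c_u=c_v$.

The coefficients of $P_v$ are the numbers of cliques of each type at $v$. The coefficients of $R_v$ are the total weights of the cells of each type at $v$. Thus $u$ and $v$ keep equal colors in the all-clique test exactly when $P_u=P_v$, and in the overlap test exactly when $R_u=R_v$.

The substitution in (4) is invertible, so these conditions are equivalent. The partitions therefore agree in round $t+1$.

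The coefficient of $z_a$ in $P_v$ is the number of neighbors of $v$ with color $a$. By induction on the rounds, both tests refine 1-WL. This proves Theorem 2.

For Corollary 1, run the labeled test on two graphs jointly until the node partition is stable, and let $c$ be the resulting coloring. Two nodes of the same color have the same multiset of incident labeled types. They therefore have the same multiset of types of incident maximal cliques, and the same polynomial $R$. By (4), they also have the same polynomial $P$ and the same multiset of neighbor colors.

These data determine the updates of the three tests in the statement. By induction, $c$ refines every round of each of them. ∎

### A.4 Proof of Theorem 3

**Part 1.** Identity (2) follows from (1) with $\sigma=\{u,v\}$, including the case $u=v$. Identity (3) is (4) with a separate color for each node. Using prefix and suffix products, each cell $Q$ takes $O(|Q|)$ operations. By Theorem 1,
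$$\sum_{Q:\,w(Q)\neq0}|Q|\le\sum_v\binom{r_v+1}2\le\sum_v r_v^2\le rL .$$

**Part 2.** Identity (2), with $\mathbf D=-\mathbf I$, gives an exact layer of size at most $rL$.

For the other bound, put $\rho=n^{1/3}$, $\mathcal H=\{v:r_v>\rho\}$ and $\mathcal U=\mathcal V\setminus\mathcal H$. Then $|\mathcal H|\le L/\rho$. We represent three blocks of $\mathbf A+\mathbf I$ separately.

*Rows $\mathcal U$, columns $\mathcal U$.* Use (2) with each $Q$ replaced by $Q\cap\mathcal U$. The size is at most $\sum_{v\in\mathcal U}r_v^2\le\rho L$.

*Rows $\mathcal H$, all columns.* While some maximal clique has at least $\rho$ unassigned nodes, make these nodes a new *part*. This gives at most $n/\rho$ disjoint parts, each of which is a clique. The set $\mathcal R$ of remaining nodes meets every maximal clique in fewer than $\rho$ nodes.

The columns in $\mathcal R$ contain at most $\sum_K|K|\,|K\cap\mathcal R|\le\rho L$ nonzero entries. Represent each such entry of the block by a cell of size at most two.

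Now let $h\in\mathcal H$, and let $P$ be a part that meets $\mathcal N[h]$. The set $\{h\}\cup(\mathcal N[h]\cap P)$ is a clique. Choose a maximal clique $K(h,P)$ containing it. Then
$$\mathcal N[h]\cap P=K(h,P)\cap P .$$
For each pair $(K,P)$ that occurs, create one cell. Its vector $\mathbf a$ is the indicator of $\{h\in\mathcal H:K(h,P)=K\}$, and its vector $\mathbf b$ is the indicator of $K\cap P$. The union of their supports lies in $K$, so it is a clique.

These cells give exactly the remaining entries of the block. Their total size is at most
$$|\mathcal H|\,\frac n\rho+\sum_{K,P}|K\cap P|\le\frac{Ln}{\rho^2}+L=(\rho+1)L .$$

*Rows $\mathcal U$, columns $\mathcal H$.* Restrict the previous representation to the columns in $\mathcal U$ and transpose it.

The total size is $O(\rho L)$. Finally, $n\le L$. ∎

### A.5 Proof of Proposition 2

By Theorem 1, step 1 lists every cell of the overlap complex. Lemma 3 with $K=h(Q)$ and $S=Q$ gives
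$$w(Q)=\mathbb 1[Q=h(Q)]-\sum_{Q'\supsetneq Q,\ Q'\cap h(Q)=Q}w(Q').$$
Every $Q'$ with a nonzero term is processed before $Q$. By induction, the sum equals $Z[h(Q),Q]$ when $Q$ is reached. Step 4 is (1) with $\sigma=\emptyset$.

For step 1, scan the nodes in a fixed order, and append $v$ to the list of each pair of maximal cliques containing it. Remove duplicate lists with a trie. This takes $O(\sum_v r_v^2)$ operations.

In step 3, scanning the nodes of $Q$ builds all the nonempty sorted lists $Q\cap K$ in $O(\sum_{v\in Q}r_v)$ operations. The same bound covers the updates of $Z$, stored as a trie. Each $v$ lies in at most $r_v^2$ listed sets, so the total is $O(\sum_v r_v^3)$. ∎

### A.6 Proof of Theorem 4

Call a function on subsets of $\mathcal V$ a *term* if it has the form
$$F(\sigma)=g(|\sigma|)\prod_{v\in\sigma}a_v\prod_{v\notin\sigma}b_v .$$
A product of terms is a term. So is the product of a term with any function of $|\sigma|$. For a fixed node $u$, the following are also terms.

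- $\mathbb 1[u\in\sigma]\,F(\sigma\setminus\{u\})$. Replace $g(j)$ by $g(j-1)$, and $(a_u,b_u)$ by $(b_u,0)$.
- $\mathbb 1[\sigma\subseteq\mathcal N(u)]\,F(\sigma\cup\{u\})$. Replace $g(j)$ by $g(j+1)$, and $(a_u,b_u)$ by $(0,a_u)$. Set $a_v=0$ for $v\notin\mathcal N[u]$.

Each coordinate of $\mathbf f^0$ is a sum of $n$ terms. Suppose that each coordinate of $\mathbf f^t$ agrees on cliques with a sum of $R$ terms. The update at a clique reads $\mathbf f^t$ only at cliques. Hence each coordinate of $\mathbf f^{t+1}$ agrees on cliques with an explicit sum of at most $(1+3dnR)^p$ terms. For fixed $T,d,p$, we end with $n^{O(1)}$ terms.

By (1), the sum of a term over the cliques of size $j$ is $g(j)$ times the coefficient of $z^j$ in
$$\sum_Q w(Q)\prod_{v\in Q}(b_v+za_v)\prod_{v\notin Q}b_v .$$
This sum has at most $m^2$ nonzero summands. The list $\mathcal X$ can be computed in time $O(n^3m)$ [16], and Proposition 2 then gives $w$. ∎

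### A.7 Proof of Theorem 5

**Part 1.** List $\mathcal X$ in time $O(n^3m)$ [16] and run CliqueSieve, which takes $O(nm^3)$ operations. By (1), the number of cliques of size $j$ that contain a set $\sigma$ is
$$N_j(\sigma)=\sum_{Q\supseteq\sigma}w(Q)\binom{|Q|-|\sigma|}{j-|\sigma|}.$$
Grouping the sets $Q$ by size gives all the values $N_j(\emptyset)$ in $O(m^2+n^2)$ further operations. The Euler characteristic is $1-w(\emptyset)$.

To sample, start from $\sigma=\emptyset$. While $|\sigma|<j$, add $u\notin\sigma$ with probability
$$\frac{N_j(\sigma\cup\{u\})}{(j-|\sigma|)\,N_j(\sigma)}.$$
These probabilities sum to one. Their product telescopes, so every ordered clique of size $j$ has probability $1/(j!\,N_j(\emptyset))$.

**Part 2.** By Lemma 2, $w_\Delta$ is supported on the intersections of $k$ facets, repetitions allowed. There are at most $m^k$ of them. Process them by decreasing size, using
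$$w_\Delta(Q)=1-\sum_{Q'\supsetneq Q}w_\Delta(Q').$$
Every weight has absolute value at most $2^n$. The number of faces of size $j$ is $\sum_Qw_\Delta(Q)\binom{|Q|}j$. ∎

### A.8 Proof of Theorem 6

We build a graph in which each maximal clique shares a random-looking set of its edges with other maximal cliques. Avoiding double counting then forces a large layer inside many cliques.

**Step 1: a hard pattern.** For a real $r\times r$ matrix $\mathbf M$, let $D(\mathbf M)$ be the set of pairs $\{i,j\}$, $i\ne j$, with $M_{ij}\ne1$ or $M_{ji}\ne1$. Put
$$W=\left\lfloor \frac{r^2}{560\log r}\right\rfloor .$$
Call $\mathbf M$ *cheap* if $\mathbf M=\sum_\ell\mathbf a_\ell\mathbf b_\ell^\top$, where $\mathbf a_\ell$ and $\mathbf b_\ell$ are supported on nonempty sets $S_\ell$ with $\sum_\ell|S_\ell|\le W$.

**Lemma 4.** For large even $r$, there is a bipartite graph $\Gamma$ on $\{1,\dots,r\}$ with at least $r^2/10$ edges and the following property. No cheap $\mathbf M$ satisfies both $D(\mathbf M)\subseteq E(\Gamma)$ and $|D(\mathbf M)|\ge r^2/40$.

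*Proof.* We use a theorem of Rónyai, Babai and Ganapathy [20]: a sequence of $s$ polynomials of degree at most $\delta$ in $N$ variables over a field has at most $\binom{s\delta+N}{N}$ zero-patterns.

There are at most $(2r+1)^W$ sequences $(S_\ell)$. To see this, list their elements, mark the last element of each set, and pad to length $W$.

Once the sequence is fixed, the entries $M_{ij}-1$ are polynomials of degree at most two in at most $2W$ variables. They have at most $\binom{2r^2+2W}{2W}\le(2r^2+1)^{2W}$ zero-patterns. For $r\ge4$, cheap matrices therefore produce at most $r^{7W}\le2^{r^2/80}$ sets $D(\mathbf M)$.

Split $\{1,\dots,r\}$ into halves, and put each crossing pair in $\Gamma$ independently with probability $1/2$. A fixed set of at least $r^2/40$ pairs lies in $E(\Gamma)$ with probability at most $2^{-r^2/40}$. The property thus fails with probability at most $2^{-r^2/80}$.

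The number of edges is binomial with mean $r^2/8$, so it is at least $r^2/10$ with probability tending to one. ∎

**Step 2: the graph.** We use a finite quotient of the right-angled Coxeter group of $\Gamma$. Let $\mathcal F$ be the set of non-edges $ij$ of $\Gamma$, written with $i<j$. On $H=\mathbb F_2^r\times\mathbb F_2^{\mathcal F}$, define
$$(\mathbf a,\mathbf y)(\mathbf b,\mathbf z)=(\mathbf a+\mathbf b,\ \mathbf y+\mathbf z+\beta(\mathbf a,\mathbf b)),\qquad\beta(\mathbf a,\mathbf b)_{ij}=a_jb_i .$$
Since $\beta$ is bilinear, $H$ is a group.

The elements $s_i=(\mathbf e_i,0)$ are involutions, and their commutators $z_{ij}=s_is_js_is_j$ are central. If $ij\in E(\Gamma)$, then $z_{ij}=1$. The other $z_{ij}$ are the distinct standard basis vectors of $\mathbb F_2^{\mathcal F}$.

Call $(\mathbf a,\mathbf y)$ even or odd according to the parity of $\sum_ia_i$. The nodes of $G$ are the even elements. For each odd $h$, put
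$$C_h=\{hs_1,\dots,hs_r\},$$
and join two nodes if they lie in a common $C_h$. There are $n$ odd elements, and each node lies in $C_h$ for exactly $r$ of them.

**Lemma 5.** The edge $\{hs_i,hs_j\}$ lies in exactly two of the sets $C_{h'}$ if $ij\in E(\Gamma)$, and in exactly one otherwise. The sets $C_h$ are distinct, and they are precisely the maximal cliques of $G$.

*Proof.* *Edges.* Suppose that $hs_i=h's_k$ and $hs_j=h's_l$. Then $s_is_j=s_ks_l$, and the first coordinates force $\{k,l\}=\{i,j\}$. The case $(k,l)=(i,j)$ gives $h'=h$. The case $(k,l)=(j,i)$ occurs exactly when $ij\in E(\Gamma)$, and it gives $h'=hs_is_j$.

This proves the first claim. It also shows that $|C_h\cap C_{h'}|\le2$ for $h\ne h'$, since $h^{-1}h'$ determines $\{i,j\}$.

*Triangles.* Suppose that a triangle lies in no $C_h$. Its edges then lie in three distinct sets $C_h$. This gives a 6-cycle in the Cayley graph of $H$ with generators $s_1,\dots,s_r$, alternating between even and odd elements.

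The labels on this cycle form a cyclic word with product 1. No two consecutive letters are equal, and each letter occurs an even number of times. Hence three letters occur twice each. Up to rotation and renaming, the word is $ijkijk$ or $ijikjk$.

The first word has product $z_{ij}z_{ik}z_{jk}$. This is 1 only if $i,j,k$ form a triangle of $\Gamma$, which is impossible because $\Gamma$ is bipartite.

The second word has product $z_{ij}z_{jk}$. This is 1 only if $z_{ij}=1$, and then $s_is_js_i=s_j$. Two opposite vertices of the 6-cycle are therefore adjacent in the Cayley graph. One of them is an odd element $h$, and $C_h$ contains all three nodes of the triangle. This is a contradiction.

*Larger cliques.* Let $a,b,c$ be three nodes of a clique, and choose $C_h$ containing them. Suppose that the clique has a node $d\notin C_h$. The triangles $abd$, $acd$ and $bcd$ show that each of the edges $ab$, $ac$ and $bc$ lies in a second set $C_{h'}$. By the first claim, $\Gamma$ then contains a triangle, which is impossible.

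Every clique therefore lies in some $C_h$. Since $r>2$, no $C_h$ is contained in another. ∎

In particular, $r_v=r$ for all $v$, and $L=nr$.

**Step 3: the bound.** Take an exact linear clique layer for $G$. Assign each of its cells to one $C_h$ containing it. Let $\mathbf M^h$ be the sum of the matrices $\mathbf a_\ell\mathbf b_\ell^\top$ assigned to $C_h$, indexed by $\{1,\dots,r\}$ through $i\mapsto hs_i$.

If $i\neq j$ and $ij\notin E(\Gamma)$, only $C_h$ contains the edge $\{hs_i,hs_j\}$. Exactness gives $M^h_{ij}=M^h_{ji}=1$. Hence $D(\mathbf M^h)\subseteq E(\Gamma)$.

There are $n|E(\Gamma)|/2$ edges of $G$ that lie in two maximal cliques. For each of them, the two contributions to the corresponding entry of $\mathbf A$ sum to 1, so at least one differs from 1. Therefore
$$\sum_h|D(\mathbf M^h)|\ge \frac{n\,|E(\Gamma)|}2 .$$
Each summand is at most $|E(\Gamma)|$. It follows that at least $n/3$ of the summands are at least $|E(\Gamma)|/4\ge r^2/40$.

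By Lemma 4, the corresponding matrices are not cheap. The layer thus has size at least
$$\frac n3\,(W+1)\ \ge\ \frac{nr^2}{1680\log r}.\qquad∎$$

### A.9 Proof of Proposition 3

**Part 1.** Let $F$ be a graph with vertex set $\mathcal U$, where $|\mathcal U|=N$, and with edges $e_1,\dots,e_t$. Form $G$ by making $\mathcal U$ a clique and adding nodes $y_1,\dots,y_t$ with $\mathcal N(y_i)=\mathcal U\setminus e_i$. The maximal cliques of $G$ are $\mathcal U$ and the sets $\mathcal N[y_i]$.

List all of them except $\mathcal U$. A subset of $\mathcal U$ lies in no listed clique exactly when it is a vertex cover of $F$. The required count is therefore
$$t\,2^{N-2}+2^N-\#\{\text{vertex covers of }F\}.$$
Counting vertex covers is #P-hard [21].

**Part 2.** Under the strong exponential time hypothesis, an orthogonal pair among $N$ nonzero vectors in $\{0,1\}^d$, with $d=O(\log^2N)$, cannot be detected in time $O(N^{2-\varepsilon})$ for any $\varepsilon>0$ [22].

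Take the vectors as nodes, together with new nodes $y_1,\dots,y_d$. Let $K_i$ consist of $y_i$ and the vectors with a 1 in coordinate $i$. Join two nodes when they lie in a common $K_i$. Each $K_i$ equals $\mathcal N[y_i]$, so it is a maximal clique, and these cliques cover all edges.

A vector with $s$ ones has degree $s+N-1$ exactly when it is orthogonal to no other vector. The degrees therefore decide the instance. ∎
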